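\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\hgt}{ht}

\title{\LARGE\bf Observability from almost all sequences of $2n-1$ samples
for invertible linear systems without pathological periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many irregular output samples determine the state of a linear
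discrete-time system of order $n$. A sampling sequence is called universal
if it does so for every observable system with nonzero eigenvalues and
without pathological sampling periods. Complex eigenvalues and Jordan blocks
are allowed. It is shown that almost all sequences of $2n-1$ time instances
are universal, in the sense of asymptotic density, and that for $n\geq3$
almost no sequence of $2n-2$ instances is. We also give a family of sampling
schemes that tolerate timing errors and are universal on all sufficiently
long horizons. The required horizon is not computed.
\end{abstract}

\section{INTRODUCTION}

When measurements are costly, or are triggered by events, the output of a
system is known only at a few irregular times. These times may have to be
fixed before an accurate model is available. It is therefore useful to have
short sampling sequences that determine the state of all systems in a large
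class at once.

For continuous-time systems, sufficient numbers of irregular samples were
derived in \cite{wang} and \cite{zeng}. The discrete-time problem was posed
by Krauss, Lopez and M\"uller \cite{klm}. They consider observable
single-output systems of order $n$ with nonzero eigenvalues. Their Theorem~1
states that any $2n-1$ samples determine the state if all eigenvalues are
real and no two of them are negatives of each other. In this real case the
optimal number is $2n-2$ for $n\geq2$, see \cite{hag}, \cite{raj}. For
irregular sampling with complex eigenvalues, \cite{klm} proposes a scheme of
$2^{n-1}$ instances built from repeated translations, and leaves the search
for less restrictive schemes open.

If the samples are completely arbitrary, the question is that of counting
the zeros of a nondegenerate linear recurrence. Schmidt \cite{schmidt}
bounded their number in terms of $n$, and Amoroso and Viada \cite{av}
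obtained a doubly exponential bound. No linear bound is possible: a
third-order recurrence can have six zeros \cite{beu}, and there are examples
with quadratically many zeros \cite{bb}. On the other hand, the eigenvalues
and the initial state provide only $2n-2$ parameters after scaling, compare
the expected dimensions of the varieties studied by Fr\"oberg and Shapiro
\cite{fs}. This suggests that $2n-1$ typical samples suffice. The count is
not a proof, since every sampling sequence leads to its own polynomial
equations, whose degrees grow with the horizon.

In this paper, we prove that $2n-1$ is the exact threshold for typical
sampling sequences when $n\geq3$. All results concern observable systems with
nonzero eigenvalues, no two of which differ by a root of unity. First, we
show that the proportion of sequences in $\{0,\ldots,T\}^{2n-1}$ that work
simultaneously for all such systems tends to one as $T\to\infty$. Thus the
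restriction to real eigenvalues in \cite[Theorem~1]{klm} can be removed
without adding a sample, at the price of excluding a set of sequences of
density zero. By the examples above, some sequences must be excluded.
Second, for $n\geq3$ the corresponding proportion for $2n-2$ samples tends to
zero. Finally, we describe $2n-1$ time windows such that, on a sufficiently
long horizon, every choice of one sample per window works. We do not improve
the worst-case bound for arbitrary samples.

The proof uses methods from the theory of unlikely intersections. The height
estimate adapts Habegger's argument \cite{hab1}, \cite{hab2}. The counting
step follows the strategy of Pila and Zannier \cite{pz} in the form developed
by Habegger and Pila \cite{hp}. The dimension function that we minimize is
modeled on Zilber's predimension \cite{zil}, see also \cite{bkw} for generic
real exponents. Here the exponents are integers, and for Jordan blocks they
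also occur in the coefficients of the equations. The problem is related to
the Zilber--Pink conjecture (see \cite{zil}, and \cite{do} for recent work),
which we do not use.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:zeros} studies
the zeros of output sequences and shows that $2n-2$ samples are too few. The
sampling schemes are derived in Section~\ref{sec:schemes}, and
Section~\ref{sec:con} concludes. The main technical proof is in the Appendix.

\section{Problem formulation}\label{sec:prob}

We consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
with real matrices, state $x(t)\in\R^n$ and any number of inputs and
outputs. The input is known, so its contribution can be subtracted and we set
$u=0$. The output is measured at the entries of a sampling sequence
$\bt=(t_1,\ldots,t_l)\in\N_0^l$. For vectors, $|\cdot|$ is the maximum norm.

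\begin{defi}[Sample-based observability \cite{klm}]
System (\ref{eq:sys}) is sample-based observable for $\bt$ if
\begin{equation}\label{eq:rank}
\rk\begin{pmatrix}CA^{t_1}\\ \vdots\\ CA^{t_l}\end{pmatrix}=n.
\end{equation}
\end{defi}

\begin{ass}\label{a1} The pair $(A,C)$ is observable.\end{ass}
\begin{ass}\label{a2} The matrix $A$ is invertible.\end{ass}
\begin{ass}\label{a3} No quotient of two distinct eigenvalues of $A$ is a
root of unity.\end{ass}

Assumption~\ref{a3} excludes the pathological sampling periods of
\cite{klm}. For a single output and real eigenvalues,
Assumptions~\ref{a1}--\ref{a3} are exactly the hypotheses of
\cite[Theorem~1]{klm}. To see that Assumption~\ref{a3} cannot be dropped, let
$A$ be a cyclic permutation matrix and $C=(1,0,\ldots,0)$. Then
(\ref{eq:rank}) fails whenever $\bt$ misses a residue class modulo $n$. For
$n\geq2$ and fixed $l$, a positive proportion of all sequences do so.

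\begin{defi}[Universal sequence]
A sequence $\bt$ is universal for order $n$ if (\ref{eq:rank}) holds for
every system of order $n$ satisfying Assumptions~\ref{a1}--\ref{a3}.
\end{defi}

We will look for universal sequences near multiples $T\tau$ of a fixed real
vector $\tau$, using the following notions.

\begin{defi}
A vector $\tau\in\R_{>0}^l$ is \emph{generic} if its entries are
algebraically independent over $\Q$. A sequence $\bt$ is \emph{$H$-free} if
it is not a zero of any nonzero homogeneous polynomial of degree less than
$n$ whose coefficients are integers of absolute value at most $H$.
\end{defi}

Lebesgue almost every $\tau$ is generic. Both properties are preserved when
entries are deleted, and $H$-freeness is preserved when $n$ is decreased.

\section{Zeros of output sequences}\label{sec:zeros}

Condition (\ref{eq:rank}) fails exactly when the output of some nonzero
initial state vanishes at all sampling instances. In this section, we bound
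the number of such zeros near a generic direction, and then construct outputs
that attain the bound.

\subsection{Essential zeros}

Under Assumption~\ref{a2}, each component of the output that is not
identically zero is a \emph{mode sum}
\begin{equation}\label{eq:mode}
y(t)=\sum_{i=1}^kP_i(t)\lambda_i^t
\end{equation}
with distinct $\lambda_i\in\CC\setminus\{0\}$ and nonzero complex
polynomials $P_i$. Its \emph{order} $\sum_i(1+\deg P_i)$ is at most $n$. It
is called \emph{simple} if all $P_i$ are constant, which is the case if $A$
is diagonalizable over $\CC$.

We put $i$ and $i'$ in the same \emph{class} if $\lambda_i/\lambda_{i'}$ is a
root of unity. For a class $I$, let $y_I$ be the part of (\ref{eq:mode}) with
$i\in I$. A zero $t$ of $y$ is \emph{essential} if $y_I(t)\neq0$ for some
class $I$. Under Assumption~\ref{a3} all classes are singletons, but larger
classes will be needed in Lemma~\ref{lem:low}.

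\begin{prop}\label{prop}
Let $l\geq1$, let $\tau\in\R_{>0}^l$ be generic, and let
$\bt^\nu\in\N_0^l$, $\nu\in\N$, satisfy $\bt^\nu/T_\nu\to\tau$ with
$T_\nu\to\infty$. Suppose that all entries of $\bt^\nu$ are essential zeros
of a mode sum $y^\nu$ of order at most $n$ with at most $g$ classes. Suppose
also that
\begin{itemize}
\item[(a)] all $y^\nu$ are simple, or
\item[(b)] for every $c>0$, the sequence $\bt^\nu$ is
$(\log T_\nu)^c$-free for all large $\nu$.
\end{itemize}
Then $l\leq n+g-2$.
\end{prop}

The proof is given in the Appendix. Note that the eigenvalues and the
coefficients of $y^\nu$ may depend arbitrarily on $\nu$.

\subsection{Sequences of $2n-2$ samples}

The next lemma uses the implicit function theorem in the same way as the
construction for real eigenvalues in \cite{raj}. One rapidly oscillating mode
is added in order to reach every generic direction.

\begin{lem}\label{lem:low}
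Let $n\geq3$ and let $\tau\in\R_{>0}^{2n-2}$ be generic. There exists $c>0$
such that no $\bt\in\N_0^{2n-2}$ with $|\bt-T\tau|\leq T/c$ for some
$T\geq c$ is universal for order $n$. More precisely, (\ref{eq:rank}) fails
for a real single-output system with distinct eigenvalues that satisfies
Assumptions~\ref{a1}--\ref{a3}.
\end{lem}

\begin{proof}
Put $l=2n-2$ and $G(\sigma)=\sum_{i=1}^{n-2}a_ie^{b_i\sigma}$. For $s$ near
$\tau$ and small $a_i$, define
\[
\Psi_j(\phi,\omega,a,b;s)=\phi+\omega s_j-\arcsin G(s_j),
\]
$j=1,\ldots,l$. The Jacobian of $\Psi$ with respect to the $l$ parameters
$(\phi,\omega,a,b)$ does not depend on $\phi$ or $\omega$. Set $s=\tau$ and
$b_i=i$, divide the column belonging to $b_i$ by $a_i$, and let $a\to0$. Up
to signs, the limit consists of the values at $\tau_1,\ldots,\tau_l$ of
\[
1,\quad \sigma,\quad e^{b_i\sigma},\quad \sigma e^{b_i\sigma},
\qquad i=1,\ldots,n-2.
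\]
By Rolle's theorem, a nontrivial real combination of these functions has at
most $l-1$ real zeros. Hence the limit is nonsingular. It follows that there
is a nonempty open set of parameters, with all $a_i>0$ and distinct $b_i>0$,
on which the Jacobian is nonsingular. Its image $\Omega$ under
$\Psi(\cdot\,;\tau)$ is open.

The entries of $\tau$ are linearly independent over $\Q$. By Kronecker's
theorem, $2\pi\kappa-\omega_1\tau\in\Omega$ for some $\kappa\in\Z^l$ and
$\omega_1\in\R$. Adding $\omega_1$ to $\omega$ gives a solution of
$\Psi(\cdot\,;\tau)=2\pi\kappa$ with nonsingular Jacobian. By the implicit
function theorem, $\Psi(\cdot\,;s)=2\pi\kappa$ has a nearby solution for all
$s$ close to $\tau$. For $s=\bt/T$, the simple mode sum
\[
y(t)=\sin(\phi+\omega t/T)-G(t/T)
\]
therefore vanishes at $t_1,\ldots,t_l$. These zeros are essential, since the
term $a_1e^{b_1t/T}$ forms a class on its own.

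If $e^{2\ii\omega/T}$ is a root of unity, then $y$ has at most $n-1$ classes.
If this occurred for arbitrarily large $c$, Proposition~\ref{prop}(a) would
give $2n-2\leq2n-3$. Hence it does not occur once $c$ is large. Let $A$ be
block diagonal, with the rotation by $\omega/T$ and the scalars $e^{b_i/T}$
as blocks, and let $C=(1,0,1,\ldots,1)$. This system satisfies
Assumptions~\ref{a1}--\ref{a3}, and $y$ is the output of a nonzero initial
state.
\end{proof}

\section{Sampling schemes for systems with complex eigenvalues}
\label{sec:schemes}

We now show that one additional sample reverses the conclusion of
Lemma~\ref{lem:low}. Sampling in prescribed windows is treated first,
followed by typical irregular sequences.

\subsection{Sampling in time windows}

\begin{thm}\label{thm:win}
Let $\tau\in\R_{>0}^{2n-1}$ be generic. There exists $c\geq3$ such that the
following holds for all $T\geq c$ and all $\bt\in\N_0^{2n-1}$ with
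$|\bt-T\tau|\leq T/c$.
\begin{itemize}
\item[(a)] Condition (\ref{eq:rank}) holds for every system of order $n$ that
satisfies Assumptions~\ref{a1}--\ref{a3} and is diagonalizable over $\CC$.
\item[(b)] If $\bt$ is $(\log T)^c$-free, then $\bt$ is universal for
order~$n$.
\end{itemize}
\end{thm}

\begin{proof}
Put $l=2n-1$. Each statement remains true when $c$ is increased, so they can
be proved separately. Suppose that one of them fails for every
$c=\nu\geq3$. This gives $T_\nu\to\infty$, sequences $\bt^\nu$ with
$\bt^\nu/T_\nu\to\tau$, and systems violating (\ref{eq:rank}). In case (a)
these systems are diagonalizable. In case (b), $\bt^\nu$ is
$(\log T_\nu)^\nu$-free. For large $\nu$, the entries of $\bt^\nu$ are
distinct.

Take a nonzero initial state in the kernel of the matrix in (\ref{eq:rank}).
By Assumption~\ref{a1}, some component of its output is not identically zero.
This component is a mode sum (\ref{eq:mode}) vanishing on $\bt^\nu$, and its
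$k$ classes are singletons. Let $Q$ be the greatest common divisor of
$P_1,\ldots,P_k$ and let $d=\deg Q\leq n-1$. Dividing by $Q$ gives a mode sum
of order at most $n-d$ that vanishes at $l-d$ or more entries of $\bt^\nu$.
These zeros are essential because the polynomials $P_i/Q$ have no common
root.

Pass to a subsequence on which $k$, $d$ and the positions of $l-d$ such
entries are fixed. Proposition~\ref{prop} gives $l-d\leq(n-d)+k-2$, that is,
\begin{equation}\label{eq:nk}
l\leq n+k-2.
\end{equation}
Since $k\leq n$, this contradicts $l=2n-1$.
\end{proof}

For a suitable $\tau$ and narrower windows, the freeness condition holds
automatically.

\begin{cor}\label{cor}
Let $p_j$ be the $j$-th prime and let $0<\beta<1$. There exists $T_0$,
depending only on $n$ and $\beta$, such that for $T\geq T_0$ every
$\bt\in\N_0^{2n-1}$ with
\[
\bigl|t_j-Te^{\sqrt{p_j}}\bigr|\leq T^\beta,\qquad j=1,\ldots,2n-1,
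\]
is universal for order $n$.
\end{cor}

\begin{proof}
The numbers $\sqrt{p_j}$ are algebraic and linearly independent over $\Q$.
By the Lindemann--Weierstrass theorem, $\tau=(e^{\sqrt{p_j}})_j$ is generic.
Mahler's quantitative form of that theorem \cite{mah} gives $c_1,\mu>0$ such
that $|\Psi(\tau)|\geq c_1H^{-\mu}$ for every nonzero integer polynomial
$\Psi$ of degree less than $n$ with coefficients bounded by $H$. If $\Psi$ is
homogeneous and $\Psi(\bt)=0$, then $\Psi(\bt/T)=0$, so that
$|\Psi(\tau)|=O(HT^{\beta-1})$. For $H=(\log T)^c$ and large $T$, the two
estimates are incompatible. Hence Theorem~\ref{thm:win}(b) applies.
\end{proof}

\subsection{Typical irregular sampling}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\rho_{n,l}(T)$ be the proportion of sequences $\bt\in\{0,\ldots,T\}^l$
for which (\ref{eq:rank}) holds simultaneously for all systems of order $n$
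satisfying Assumptions~\ref{a1}--\ref{a3}. Then
\[
\lim_{T\to\infty}\rho_{n,l}(T)=
\begin{cases}
1,& l\geq2n-1,\\
0,& l\leq2n-2\text{ and }n\geq3.
\end{cases}
\]
\end{thm}

\begin{proof}
Adding samples preserves universality, so $\rho_{n,l}(T)$ is nondecreasing in
$l$. It suffices to consider $l=2n-1$ and $l=2n-2$.

Let $l=2n-1$ and $\varepsilon>0$. Around each generic $\tau\in(0,1)^l$, take
an open box in $(0,1)^l$ of radius at most $1/c$, with $c=c(\tau)$ from
Theorem~\ref{thm:win}. The union of these boxes is open and has measure one.
Hence finitely many of them cover a set of measure greater than
$1-\varepsilon$. For large $T$, the point $\bt/T$ lies in one of these
finitely many boxes for a proportion of at least $1-2\varepsilon$ of all
$\bt$.

Let $c$ be the largest of the corresponding constants. There are
$(\log T)^{O(1)}$ polynomials in the definition of $(\log T)^c$-freeness, and
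each has at most $n(T+1)^{l-1}$ zeros in $\{0,\ldots,T\}^l$. Thus the
proportion of sequences that are not $(\log T)^c$-free tends to zero.
Theorem~\ref{thm:win}(b) yields $\liminf\rho_{n,l}(T)\geq1-2\varepsilon$.

For $l=2n-2$ and $n\geq3$, the same covering argument with
Lemma~\ref{lem:low} yields $\limsup\rho_{n,l}(T)\leq2\varepsilon$.
\end{proof}

\begin{rem}
The restriction $n\geq3$ is necessary, since any two distinct samples suffice
for $n=2$, compare \cite[Lemma~3]{klm}. If only systems with at most $k$
distinct eigenvalues are considered, (\ref{eq:nk}) shows that $2n-1$ can be
replaced by $n+k-1$ in all sufficiency statements. These statements also hold
for complex matrices $A$ and $C$, with the same proofs.
\end{rem}

\section{Conclusion}\label{sec:con}

We considered observable systems with nonzero eigenvalues and without
pathological periods. Almost every sequence of $2n-1$ samples determines the
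state of all such systems of order $n$, and for $n\geq3$ this number cannot
be lowered. On long horizons, the samples can be chosen freely within
prescribed windows.

The proofs give neither a value for $T_0$ in Corollary~\ref{cor} nor a rate
of convergence in Theorem~\ref{thm:main}. They also concern only the rank of
the matrix in (\ref{eq:rank}), not its conditioning. Quantitative versions
are left for future work.

\appendix

\subsection{Results from the literature}

We write $\hgt(p)$ for the absolute logarithmic Weil height of the projective
point $(1:p)$, and $\eta^\gamma=\prod_b\eta_b^{\gamma_b}$. Differential
fields have characteristic zero and one derivation, denoted by a prime. The
following results are used.

\emph{(F1)} \cite[Theorem~3]{ax}. Let $F$ be a differential field with
constants $F_0$. Let $v_b\in F$ and $\eta_b\in F^\times$ satisfy
$v_b'=\eta_b'/\eta_b$ for $b=1,\ldots,q$, with $q\geq1$. If
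$v_1',\ldots,v_q'$ are linearly independent over $\Q$, then
$\td_{F_0}F_0(v,\eta)\geq q+1$.

\emph{(F2)} Siu's inequality \cite[Theorem~2.2.15]{laz}. If $M_1,M_2$ are nef
$\Q$-divisors on a projective variety of dimension $d$ and
$M_2^d>d\,M_2^{d-1}M_1$, then $M_2-M_1$ is big.

\emph{(F3)} \cite{mas}, combined with \cite{dob}. There is $c=c(r)$ with the
following property. If $\eta\in(\Qb^\times)^r$ has degree at most $D$ and
height at most $H$, where $H\geq1$, then $\{\gamma\in\Z^r:\eta^\gamma=1\}$ is
generated by vectors of norm at most $c(DH)^c$.

\emph{(F4)} \cite[Corollary~7.2]{hp}, applied to the o-minimal structure
$\R_{\mathrm{an},\exp}$, which has analytic cell decomposition \cite{dm}.
Given a definable family of sets $Z\subset\R^r\times\CC^r$ and
$\varepsilon>0$, there is $c_\varepsilon$ with the following property for
every member $Z$ and every $H\geq1$. Let $\Sigma\subset Z$ consist of points
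$(\kappa,v)$ with $\kappa\in\Z^r$ and $|\kappa|\leq H$, and suppose that more
than $c_\varepsilon H^\varepsilon$ different $v$ occur. Then there is a
continuous path $(\kappa,v):[0,1]\to Z$, real analytic on $(0,1)$, such that
$\kappa$ is semialgebraic, $v$ is not constant, and $v(0)$ is the second
component of a point of $\Sigma$.

We use (F1) in the following form.

\begin{lem}\label{lem:ax}
Let $F$ be a differential field with constants $F_0$. Let $v\in F^r$ and
$\eta\in(F^\times)^r$ satisfy $v_b'=\eta_b'/\eta_b$ for all $b$, with
$v'\neq0$. Let $N\subset F_0^r$ be a subspace such that
\begin{equation}\label{eq:td}
\td_{F_0}F_0(\beta\cdot v:\beta\in N)\leq1.
\end{equation}
Then $\Lambda=\{\gamma\in\Z^r:\eta^\gamma\in F_0\}$ has rank less than $r$,
and
\[
\td_{F_0}F_0(\eta)\geq\dim N-\dim(N\cap F_0\Lambda).
\]
\end{lem}

\begin{proof}
The group $\Lambda$ is the kernel of $\gamma\mapsto\gamma\cdot v'$. After a
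change of basis of $\Z^r$, we have $\Lambda=\{0\}^q\times\Z^{r-q}$ with
$q\geq1$. Then $v_{q+1},\ldots,v_r$ are constant, and (F1) gives
$\td_{F_0}F_0(v,\eta)\geq q+1$. The projection of $N$ to the first $q$
coordinates has dimension $\mu=\dim N-\dim(N\cap F_0\Lambda)$. By
(\ref{eq:td}), $\td_{F_0}F_0(v)\leq1+q-\mu$. Subtracting proves the claim.
\end{proof}

\subsection{Preparation for the proof of Proposition~\ref{prop}}

Passing to a subsequence, we fix $k$, the degrees of the $P_i$ and the
classes $I_1,\ldots,I_g$, with $1\in I_1$. We may take $n$ and $g$ to be the
exact order and number of classes. Dividing $y^\nu$ by $\lambda_1^t$ and by a
constant, we assume that $\lambda_1=1$ and that $P_1$ is monic. Then
$P=(P_1,\ldots,P_k)$ is described by $n-1$ coefficients.

We may assume that all data are algebraic. Indeed, for fixed $\nu$, consider
the $\Qb$-algebra generated by the $\lambda_i^{\pm1}$, the coefficients of
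$P$, and the inverses of the nonzero values $y^\nu_I(t_j^\nu)$. It is the
coordinate ring of an irreducible variety. A transcendental quotient
$\lambda_i/\lambda_{i'}$ is a nonconstant function on this variety, so its
modulus differs from one on a dense open subset in the complex topology.
Algebraic points are dense in this topology. Specializing at an algebraic
point in all these subsets preserves the classes and the essential zeros.

Since the leading form of a nonzero integer polynomial does not vanish at
$\tau$, we have:
\begin{itemize}
\item[(G)] A nonzero polynomial with integer coefficients vanishes at
$\bt^\nu$ for only finitely many $\nu$.
\end{itemize}

Put $\theta^\nu=(1,\ldots,1)$ in case (a) and $\theta^\nu=\bt^\nu$ in case
(b). Then $H_\nu=2+\hgt(\theta^\nu)$ equals $2$ in case (a) and is
$O(\log T_\nu)$ in case (b). Let $\xi^\nu$ be the $k\times l$ matrix with
entries $(\lambda_i^\nu)^{t_j^\nu}$. For large $\nu$,
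\[
w_\nu=(\theta^\nu,P^\nu,\xi^\nu)\in
(\CC^\times)^l\times\CC^{n-1}\times(\CC^\times)^{k\times l}.
\]
Let $W$ be a minimal Zariski closed subset of this space, defined over $\Qb$,
that contains $w_\nu$ for infinitely many $\nu$, and discard all other $\nu$.
Then $W$ is irreducible, and each proper closed subset defined over $\Qb$
contains $w_\nu$ for only finitely many $\nu$. In particular, all points of
$W$ satisfy
\begin{equation}\label{eq:W}
\sum_{i=1}^kP_i(\theta_j)\xi_{ij}=0,\qquad j=1,\ldots,l.
\end{equation}
Let $K\subset\CC$ be a number field over which $W$ is defined.

For a subgroup $\Gamma\subset\Z^{k\times l}$ with basis
$\gamma_1,\ldots,\gamma_r$, let $V_\Gamma\subset(\CC^\times)^{l+r}$ be the
Zariski closure of the image of $W$ under
\begin{equation}\label{eq:proj}
(\theta,P,\xi)\mapsto(\theta,\xi^{\gamma_1},\ldots,\xi^{\gamma_r}).
\end{equation}
For a field $F\supset\Q$ and $s\in F^l$, let $N(\Gamma,s)$ be the space of
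all $\gamma$ in the $F$-span of $\Gamma$ such that
\begin{equation}\label{eq:N}
\sum_{i\in I_a}\sum_{j=1}^l\gamma_{ij}s_j=0,\qquad a=2,\ldots,g.
\end{equation}
Its dimension takes the same value $m(\Gamma)$ for all $s$ with algebraically
independent entries. It also takes this value for $s$ near $\tau$. As
(\ref{eq:N}) is homogeneous in $s$, the same holds for $s=\bt^\nu$ when
$\Gamma$ is fixed and $\nu$ is large. The definition of the classes and
$\lambda_1=1$ give:
\begin{itemize}
\item[(T)] If $\gamma\in\Gamma\cap N(\Gamma,\bt^\nu)$, then
$(\xi^\nu)^\gamma$ is a root of unity.
\end{itemize}

From now on, $\Gamma$ is a subgroup that minimizes
\[
\delta(\Gamma)=\dim V_\Gamma-m(\Gamma)
\]
and has the smallest rank $r$ among all minimizers. We identify $\Gamma$ with
$\Z^r$ through a basis, put $V=V_\Gamma$, and denote the image of $w_\nu$ by
$p_\nu=(\theta^\nu,\eta^\nu)$. Each proper closed subset of $V$ defined over
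$\Qb$ contains $p_\nu$ for only finitely many $\nu$.

\begin{lem}\label{lem:rigid}
Let $F$ be a differential field with constants $F_0\supset\CC$. Let
$(\theta,\eta)\in V(F)$, with $\theta\in F_0^l$, be such that every
polynomial over $K$ vanishing at this point vanishes on $V$. Let $v\in F^r$
satisfy $v_b'=\eta_b'/\eta_b$ for all $b$. Suppose that (\ref{eq:td}) holds
for $N=N(\Gamma,s)$, where the entries of $s\in F_0^l$ are algebraically
independent over $\Q$. Then $v'=0$.
\end{lem}

\begin{proof}
Otherwise Lemma~\ref{lem:ax} gives a subgroup $\Lambda\subset\Gamma$ of
smaller rank. We have $N\cap F_0\Lambda=N(\Lambda,s)$, and $F_0$ contains the
field $K(\theta,\eta^\gamma:\gamma\in\Lambda)$. Therefore
\[
\dim V-\dim V_\Lambda\geq\td_{F_0}F_0(\eta)\geq m(\Gamma)-m(\Lambda).
\]
Thus $\delta(\Lambda)\leq\delta(\Gamma)$, contrary to the choice of $\Gamma$.
\end{proof}

\subsection{A height bound}

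\begin{lem}\label{lem:height}
We have $\hgt(p_\nu)=O(H_\nu)$.
\end{lem}

\begin{proof}
We may assume that $d=\dim V\geq1$. Consider the differentials on $V$ of the
locally defined functions $\log\theta_j$ and $\beta\cdot\log\eta$, where
$\beta$ runs through a real basis of $N(\Gamma,\tau)$. They span the
cotangent space at some smooth point $p_*$. Otherwise, near a smooth point
where their rank is maximal, they annihilate a nonzero holomorphic vector
field. This vector field is a derivation of the field of meromorphic germs at
that point, with $\theta'=0$. Lemma~\ref{lem:rigid}, applied to the
coordinate functions with $v=\log\eta$ and $s=\tau$, gives $\eta'=0$. Hence
the vector field is zero, a contradiction.

Selecting $d$ of these functions, we obtain a real $d\times(l+r)$ matrix
$\Phi$ such that $p\mapsto\Phi\log(p/p_*)$ is biholomorphic on $V$ near
$p_*$. For $q\in\N$, let $\Phi_q=\lfloor q\Phi\rfloor$, taken entrywise. Let
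$\varphi_q:V\to(\CC^\times)^d$ be the monomial map whose exponent vectors are
the rows of $\Phi_q$. Since $\Phi_q/q\to\Phi$, for large $q$ the map
$p\mapsto q^{-1}\Phi_q\log(p/p_*)$ sends a neighborhood of $p_*$
biholomorphically onto a ball around zero that does not depend on $q$. This
ball contains at least $c_1q^d$ points of $(2\pi\ii/q)\Z^d$. Their preimages
lie in one fiber of $\varphi_q$, and $\varphi_q$ is locally biholomorphic at
each of them. Hence $\deg\varphi_q\geq c_1q^d$. Here and below,
$c_1,c_2,c_3>0$ do not depend on $q$.

Take a smooth projective model of $V$ on which the inclusion into
$\mathbb{P}^{l+r}$ and the map $\varphi_q$ into $\mathbb{P}^d$ are morphisms.
Let $L_1$ and $L_2$ be the respective pullbacks of a hyperplane. Both are
nef, and $L_2^d\geq c_1q^d$. Since $\varphi_q$ is given by forms of degree
$O(q)$, the class $c_2qL_1-L_2$ is effective for a suitable integer $c_2$.
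Thus $L_2^{d-1}L_1\leq(c_2q)^{d-1}\deg V$. By (F2), $L_2-c_3qL_1$ is big for
a small rational $c_3$. A multiple of it is then effective, so its height is
bounded below outside a proper closed subset. For each fixed large $q$ and
all large $\nu$, we obtain
\begin{equation}\label{eq:hlow}
\hgt(\varphi_q(p_\nu))\geq c_3q\,\hgt(p_\nu)-O_q(1).
\end{equation}

We now bound the coordinates of $\varphi_q(p_\nu)$ from above. A coordinate
$(\theta_j^\nu)^q$ has height at most $qH_\nu$. Every other coordinate has
the form $(\eta^\nu)^{\lfloor q\beta\rfloor}$ with a real vector
$\beta\in N(\Gamma,\tau)$. The dimension of $N(\Gamma,s)$ is constant near
$\tau$, and $N(\Gamma,\bt^\nu/T_\nu)=N(\Gamma,\bt^\nu)$ is defined over $\Q$.
Hence there are rational vectors $\beta^\nu\in N(\Gamma,\bt^\nu)$ with
$\beta^\nu\to\beta$. The function $\gamma\mapsto\hgt((\eta^\nu)^\gamma)$
extends to a seminorm on $\Q^r$ that is at most $r|\gamma|\hgt(p_\nu)$. By
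(T), it vanishes at $q\beta^\nu$. For large $\nu$ we have
$|\lfloor q\beta\rfloor-q\beta^\nu|\leq2$, so the coordinate has height at
most $2r\hgt(p_\nu)$. Altogether,
\[
\hgt(\varphi_q(p_\nu))\leq2rd\,\hgt(p_\nu)+dqH_\nu.
\]
Fixing a large $q$ with $c_3q>2rd$ and comparing with (\ref{eq:hlow}) proves
the lemma.
\end{proof}

\subsection{Multiplicative relations}

Let $R_\nu=\{\gamma\in\Gamma:(\xi^\nu)^\gamma=1\}$. Let $\Delta_\nu$ be the
least positive integer such that $R_\nu\subset\Z^r$ is generated by vectors
of norm at most $\Delta_\nu$. By (T), $N(\Gamma,\bt^\nu)$ lies in the span of
$R_\nu$, so that
\begin{equation}\label{eq:NR}
N(R_\nu,\bt^\nu)=N(\Gamma,\bt^\nu).
\end{equation}

\begin{lem}\label{lem:rel}
We have $\Delta_\nu\leq H_\nu^{O(1)}$.
\end{lem}

\begin{proof}
We may assume that $r\geq1$. Let $D_\nu=[K(\eta^\nu):K]$. By (F3) and
Lemma~\ref{lem:height}, $\Delta_\nu=O((D_\nu H_\nu)^c)$ for a fixed $c$. It
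suffices to show that $D_\nu=O(\Delta_\nu^\varepsilon)$ with
$\varepsilon=1/(2c)$.

For $\theta\in\R^l$ and $M\in\R^{r\times r}$, let $Z_{\theta,M}$ be the set
of all $(\kappa,v)\in\R^r\times\CC^r$ such that
\[
|\operatorname{Im}v|\leq\pi,\qquad(\theta,e^v)\in V,\qquad
Mv=2\pi\ii\kappa,
\]
where $e^v$ is taken entrywise. This family is definable in
$\R_{\mathrm{an},\exp}$. Take $\theta=\theta^\nu$, and let the rows of $M$ be
elements of $R_\nu$ of norm at most $\Delta_\nu$ that span $\Q R_\nu$, with
zero rows allowed. Since $\theta^\nu$ is rational, the principal logarithms
of the $D_\nu$ conjugates of $\eta^\nu$ over $K$ give points of
$Z_{\theta,M}$ with distinct $v$, with $\kappa\in\Z^r$ and with
$|\kappa|\leq r\Delta_\nu$.

Suppose that $D_\nu>c_\varepsilon(r\Delta_\nu)^\varepsilon$ for infinitely
many $\nu$, and consider one such $\nu$. By (F4), there is a path
$(\kappa,v)$ in $Z_{\theta,M}$ such that $\tilde p_\nu=(\theta^\nu,e^{v(0)})$
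is a conjugate of $p_\nu$ over $K$. Put $N=N(\Gamma,\bt^\nu)\subset\CC^r$. By
(\ref{eq:NR}), each $\beta\cdot v$ with $\beta\in N$ is a linear combination
of the entries of $\kappa$. These are algebraic functions of the path
parameter. Hence Lemma~\ref{lem:ax} applies in the fraction field of the ring
of complex-valued real analytic functions on $(0,1)$. It gives a group
$\Lambda$ such that the Zariski closure $X\subset V$ of the path
$(\theta^\nu,e^v)$ satisfies
\[
\dim X\geq\max\{1,\mu\},\qquad \mu=\dim N/(N\cap\CC\Lambda).
\]
The variety $X$ is irreducible, and it contains $\tilde p_\nu$ by continuity.

The monomials $\eta^\gamma$ with $\gamma\in\Lambda$ are constant on $X$. Near
$\tilde p_\nu$, the functions $\beta\cdot\log\eta$ with $\beta\in N$
therefore span a space of dimension at most $\mu$ modulo constants. We fix,
at their values in $\tilde p_\nu$, all but one of the functions in a basis of
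this space (none if the space is zero). This imposes at most
$\max\{1,\mu\}-1$ equations and leaves an analytic germ of positive
dimension. Consequently, there is a nonconstant holomorphic arc
$\zeta\mapsto(\theta^\nu,e^{v^\nu(\zeta)})$ in $V$, equal to $\tilde p_\nu$
at $\zeta=0$, and a power series $f_\nu$ such that
\begin{equation}\label{eq:arc}
\beta\cdot v^\nu\in\CC+\CC f_\nu
\quad\text{for all }\beta\in N(\Gamma,\bt^\nu).
\end{equation}

Let $F$ be the ultrapower of the differential field $\CC((\zeta))$ with
respect to a nonprincipal ultrafilter on these indices $\nu$. Its field of
constants $F_0$ is the ultrapower of $\CC$. Let $\theta,s,v,\eta$ be the
classes of $\theta^\nu,\bt^\nu,v^\nu,e^{v^\nu}$. Then $\theta$ and $s$ are
constant, $(\theta,\eta)\in V(F)$, and $v'\neq0$. By (G), the entries of $s$
are algebraically independent over $\Q$. By (\ref{eq:arc}), condition
(\ref{eq:td}) holds for $N(\Gamma,s)$. Finally, a polynomial over $K$ that
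vanishes at $(\theta,\eta)$ vanishes on infinitely many of the arcs. It then
vanishes at $\tilde p_\nu$, and hence at $p_\nu$, for infinitely many $\nu$,
so it vanishes on $V$. This contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
We construct an analytic family of dimension at least $l$ and show that it
has at most $n+g-2$ parameters. Fix a large $\nu$, and write $\bt=\bt^\nu$,
$R=R_\nu$ and $m=m(\Gamma)$. Let $E$ be the space of vectors $z\in\CC^k$ that
are constant on each class and vanish on $I_1$, so that $\dim E=g-1$. Let
\[
U=\Bigl\{X\in\CC^{k\times l}:\sum_{i,j}\gamma_{ij}X_{ij}=0
\ \text{for all }\gamma\in R\Bigr\},
\]
so that $\dim U=kl-\rk R$.

Choose a basis of $\Q R$ consisting of integer matrices with entries
$O(\Delta_\nu)$. In this basis, (\ref{eq:N}) is given by a matrix $L(s)$ of
size $(g-1)\times\rk R$ whose entries are integer linear forms in $s$. Let
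$\Psi$ be a minor of maximal size that is not identically zero, with $\Psi=1$
if there is none. It is homogeneous of degree less than $n$, and by
Lemma~\ref{lem:rel} its coefficients are bounded by $H_\nu^{O(1)}$. In case
(a), only finitely many such polynomials occur, so $\Psi(\bt)\neq0$ by (G).
In case (b), $\Psi(\bt)\neq0$ by the freeness hypothesis. Thus $L(s)$ has
constant rank for complex $s$ near $\bt$. By (\ref{eq:NR}), this rank is
$\rk R-m$. The condition $zs^\top\in U$ says that $z\in E$ lies in the left
kernel of $L(s)$. Hence
\[
\mathcal M=\{(s,z)\in\CC^l\times E:\ s\text{ near }\bt,\ zs^\top\in U\}
\]
is a complex manifold with
\begin{equation}\label{eq:dimM}
\dim\mathcal M=l+g-1-\rk R+m.
\end{equation}

The multiplicative group generated by the $\lambda_i^\nu$ is finitely
generated. It therefore has a homomorphism $\psi$ to $\Z$ that is nonzero on
each quotient $\lambda_i^\nu/\lambda_{i'}^\nu$ of infinite order. Put
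$z_i^0=\psi(\lambda_i^\nu)$. Then $z^0\in E$, and its values $z_I^0$ on
different classes $I$ are distinct. For $\gamma\in R$, we have
$\sum_{i,j}\gamma_{ij}z_i^0t_j=\psi((\xi^\nu)^\gamma)=0$. Thus
$(\bt,z^0)\in\mathcal M$.

Let $Y$ be an irreducible component through $w_\nu$ of the fiber of the map
(\ref{eq:proj}) from $W$ to $V$. We have $\dim W\geq\dim V_{\Z^{k\times l}}$,
$\delta(\Gamma)\leq\delta(\Z^{k\times l})$ and $m(\Z^{k\times l})=kl-g+1$.
The theorem on the dimension of fibers gives
\begin{equation}\label{eq:dimY}
\dim Y\geq\dim W-\dim V\geq kl-g+1-m.
\end{equation}
On $Y$, the vector $\theta$ and all $\xi^\gamma$ with $\gamma\in\Gamma$ are
constant. Since $R\subset\Gamma$, the entrywise logarithm
$\log(\xi/\xi^\nu)$ lies in $U$ near $w_\nu$.

Near the point $(\bt,z^0,w_\nu)$, let $\mathcal A\subset\mathcal M\times Y$
be the analytic set defined by
\begin{equation}\label{eq:A}
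\log(\xi/\xi^\nu)=zs^\top-z^0\bt^\top.
\end{equation}
It contains this point. Both sides of (\ref{eq:A}) lie in $U$, so there are
only $kl-\rk R$ equations. By (\ref{eq:dimM}) and (\ref{eq:dimY}), the local
dimension of $\mathcal A$ is at least
\[
\dim\mathcal M+\dim Y-(kl-\rk R)\geq l.
\]

Now project $\mathcal A$ to $(z,P)\in E\times\CC^{n-1}$. On the fiber over
$(z^0,P^\nu)$, equation (\ref{eq:A}) determines $\xi$ from $s$, and
(\ref{eq:W}) becomes
\[
\sum_Iy_I^\nu(t_j)\,e^{z_I^0(s_j-t_j)}=0,\qquad j=1,\ldots,l.
\]
The exponents $z_I^0$ are distinct, and the coefficients are not all zero
because $t_j$ is an essential zero. Hence $s_j=t_j$ is an isolated solution
for each $j$, and $(\bt,z^0,w_\nu)$ is isolated in its fiber. The local
dimension of $\mathcal A$ is therefore at most $\dim E+n-1$. This gives
$l\leq n+g-2$.
\end{proof}

\end{document}
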